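# Adversarial Combinatorial Bandits with Low Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Han and Wang (2021) showed that a learner who selects $K$ out of $N$ arms against an adversary, under a non-polynomial reward link, suffers linear regret for about $N^K$ periods. We ask whether this remains true when the arms differ in only $r$ unknown latent directions. The answer depends on the concavity of the link. For every concave, Lipschitz, non-polynomial link, $N^{\min\{r,K\}}$ periods are necessary and, up to a logarithm, sufficient for small average regret. For every bounded, continuous, non-decreasing link that is not concave, the exponent tends to infinity with $K$ already at $r=1$. For adversarial multinomial logit assortment optimization with arbitrary prices, we reach average regret $\varepsilon$ after $N^r\log N\,(K/\varepsilon)^{O(r^2)}$ periods, in polynomial time for fixed $r\ge2$. This covers $r$ unknown customer segments arriving in adversarial order. We also show that the improvement cannot take the form of a $\sqrt T$ bound: at $r=3$, the coefficient of $\sqrt T$ is still $N^{\Omega(K)}$.

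## 1 Introduction

We consider a bandit problem with $N$ arms and $T$ periods. In period $t$, an adversary picks a hidden vector $v_t\in[0,1]^N$ and the learner picks a set $S_t$ of exactly $K$ arms. The learner sees only a noisy reward with mean $f_t(S_t)$, where

$$f_t(S)=g(v_t(S)),\qquad v_t(S)=\sum_{i\in S}v_{ti},$$

and $g:\mathbb R_+\to[0,1]$ is a known link. The regret is

$$\max_{|S^\star|=K}\ \mathbb E\sum_{t=1}^T\big(f_t(S^\star)-f_t(S_t)\big).\tag{1}$$

Chen, Han and Wang (2021), henceforth CHW, proved that the minimax regret is $\Theta_{g,K}(\min\{T,\sqrt{N^KT}\})$ for every smooth non-polynomial link. In their hard instance all but $K$ arms are identical, and each special arm departs from the rest in a direction of its own. The number $K$ thus plays two roles: it is the size of the action, and it is the number of directions in which arms differ.

To separate these roles, say that an adversary has *latent dimension at most $r$* if, almost surely, its vectors can be written as

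$$v_{ti}=c_t+\langle\theta_t,a_i\rangle,\qquad c_t\in\mathbb R,\quad\theta_t,a_i\in\mathbb R^r.\tag{2}$$

The learner knows $r$ but none of $c_t,\theta_t,a_i$. There are no separation or conditioning assumptions, and $(c_t,\theta_t)$ may change in every period.

**Question 1.** *Is the time needed to learn governed by the subset size $K$ or by the latent dimension $r$?*

### 1.1 Our results

For fixed $g,K,r$, say that the *learning exponent* is $d$ if the minimax regret is $\Omega(T)$ for $T\le N^d$, and is $o(T)$ when $T/(N^d\log N)\to\infty$. Theorems 1 and 3 give the following dichotomy.

**Corollary 1 (Informal).** *Let $g:\mathbb R_+\to[0,1]$ be non-constant, non-decreasing and Lipschitz.*

- *If $g$ is concave, then for every $r\ge1$ and all large $K$, the learning exponent is exactly $r$.*
- *If $g$ is not concave, then already for $r=1$ the regret stays linear for $N^{d(K)}$ periods, where $d(K)\to\infty$ as $K\to\infty$.*

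For example, the multinomial logit link $x/(1+x)$ and the logistic link $1/(1+e^{1-x})$ have the same rate in the theorem of CHW. In one latent dimension, their learning exponents are $1$ and $K$.

For strongly concave or strongly convex links, our upper bound is also polynomial in $K$ (Theorem 2). Our regret bounds grow faster than $\sqrt T$. Theorem 4 shows that, for $r\ge3$, this is necessary if the exponent of $N$ is to be independent of $K$.

### 1.2 Dynamic assortment optimization

In the multinomial logit (MNL) model, product $i$ has a known price $p_i\in[0,1]$. A customer offered $S$ buys $i\in S$ with probability $v_{ti}/(1+v_t(S))$, and otherwise buys nothing. The seller observes the choice. Regret is measured in expected revenue,

$$\frac{z_t(S)}{1+v_t(S)},\qquad z_t(S)=\sum_{i\in S}p_iv_{ti}.$$

**Corollary 2.** *Let $2\le r\le K$, and let the adversary have latent dimension at most $r$.*

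1. *For arbitrary prices and $\varepsilon\in(0,1/2]$, regret at most $\varepsilon T$ is achievable whenever $T\ge N^r\log N\,(K/\varepsilon)^{O(r^2)}$. The algorithm runs in polynomial time for fixed $r$.*
2. *For $N\ge4K$, every algorithm has worst-case regret $\Omega_K(\min\{T,\sqrt{N^rT}\})$, even with unit prices and at most $r^2+1$ distinct vectors $v_t$.*

Part 1 applies when each customer belongs to one of $r$ segments with unknown preferences. Segment labels are never observed, and the arrival order is adversarial.

### 1.3 Proof techniques

In $r$ dimensions, the number of essentially different arms does not depend on $N$. We would like to keep one representative of each kind. The difficulty, visible in the CHW instance, is that an unusual arm can look ordinary until it is played together with other unusual arms.

Concavity limits this effect. Any $r+1$ substitutions are linearly dependent in the latent space. If the link is strongly concave, this dependence forces one of them to be negligible, unless some combination of at most $r$ of them changes the reward. A one-sided version holds for all concave links. It therefore suffices to probe sets containing at most $r$ arms besides the representatives. Each detected discrepancy yields a new representative, and a packing argument bounds how often this happens. The latent features are never estimated.

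To obtain polynomial dependence on $K$, we keep representatives of subsets as well as of single arms. We show that any action can be compressed into $O(r)$ representatives and $r$ further arms.

The lower bounds follow the hidden-subset strategy of CHW. For Theorem 4, we instead arrange for $N^{\Omega(K)}$ latent subset sums to lie on a sphere, with none inside it.

### 1.4 Other related works

For a fixed preference vector, MNL bandits admit regret $\widetilde O(\sqrt{NT})$ (Agrawal et al., 2019). Non-stationary bounds (Foussoul et al., 2023) become vacuous when preferences change substantially in every period. For monotone submodular rewards, polynomial regret is possible against a $1-1/e$ fraction of the optimum (Streeter and Golovin, 2008; Quinn and Aggarwal, 2026). Against the full optimum in model (2), we know of no earlier improvement on the $O(\sqrt{N^KT})$ bound of CHW for general concave links. Cesa-Bianchi and Papini (2026) prove a similar exponential lower bound for winner feedback, using a parity construction whose latent dimension grows with $N$.

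Assortment optimization over a constant number of MNL segments has approximation schemes when the parameters are known (Désir et al., 2022). Learning the parameters is delicate even for two segments (Chierichetti et al., 2018). Hazan et al. (2016) study low-rank experts with full information. In our model the low-rank structure precedes the link, so the matrix of action rewards need not have low rank.

Our algorithm borrows the closedness test of Angluin's (1987) automaton learner, the growing packing of experts of Cohen and Mannor (2017), and importance-weighted exponential weights (Auer et al., 2002).

### 1.5 Notations

We write $\deg g$ for the degree of $g$ as a polynomial on $[0,K]$, with $\deg g=\infty$ if it is not a polynomial there. Subscripts in $O(\cdot)$ and $\Omega(\cdot)$ list the parameters on which constants may depend. Without subscripts, the constants in formal statements are absolute. A *mollification* of $g$ is $G=g*\varphi$, where $\varphi$ is a smooth probability density supported in some $[-s,s]$. For non-smooth $g$, the derivative $g^{(m)}$ is distributional. "Constant sign" means non-negative throughout or non-positive throughout.

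## 2 Problem formulation and results

The adversary may choose $v_t$ using the past, but not the learner's randomness in period $t$. The learner observes $Y_t\sim\mathrm{Bernoulli}(f_t(S_t))$. Let $\mathfrak R_r=\mathfrak R_r(g,N,K,T)$ be the minimax value of (1) over adversaries of latent dimension at most $r$. Throughout, $r\ge1$, $N\ge4K$, and $g$ is continuous.

**Theorem 1.** *Let $g$ be concave, Lipschitz and non-constant on $[0,K]$, and let $d=\min\{r,K,\deg g\}$. There is $\alpha=\Omega(1/(r^2K))$ such that*

$$\Omega_{g,K}\big(\min\{T,\sqrt{N^dT}\}\big)\le\mathfrak R_r\le O_{g,K}\bigg(T\Big(\frac{N^d\log N}{T}\Big)^{\alpha}\bigg).$$

**Theorem 2.** *Let $2\le r\le K$ and $0<\kappa\le1\le L$. Suppose that, on $[0,K]$, $g$ is $L$-Lipschitz and either $g$ or $-g$ is $\kappa$-strongly concave. There is $\alpha=\Omega(1/r^2)$ such that*

$$\mathfrak R_r=O\bigg(\frac{KL}{\kappa}\,T\Big(\frac{N^r\log N}{T}\Big)^{\alpha}\bigg).$$

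**Theorem 3.** *Let $g:\mathbb R_+\to[0,1]$ be non-decreasing and not concave. For every $d\ge1$ and all $K\ge K_0(g,d)$,*

$$\mathfrak R_1=\Omega_{g,K}\big(\min\{T,\sqrt{N^dT}\}\big).$$

*For $g(x)=1/(1+e^{x_0-x})$ with $0<x_0<K$, this bound holds with $d=K$.*

**Theorem 4.** *Let $r\ge3$, and let $g$ be concave on $[0,K]$ with $\deg g=\infty$. For all $N\ge N_0(K,r)$,*

$$\liminf_{T\to\infty}\frac{\mathfrak R_r}{\sqrt T}=\Omega_{g,K,r}\big(N^{(1-2/r)K/4}\big).$$

**Remark 1.** Theorem 1 determines the learning exponent. It does not determine the optimal power of $T$, and we have not optimized $\alpha$. For non-polynomial links, Theorem 4 excludes $\alpha=1/2$ once $r\ge3$ and $K>2r^2/(r-2)$.

### 2.1 Upper bounds

Let $L\ge1$ be a Lipschitz constant of $g$. The algorithm has parameters $\varepsilon\in(0,1/2]$, $n\in\mathbb N$ and $A\ge1$.

**Dictionary.** Assign each arm independently and uniformly to one of $B=\lceil K^2/\varepsilon\rceil$ ordered buckets. For an interval $I$ of buckets and $1\le j\le K$, a set of arms has *type* $(I,j)$ if it consists of $j$ arms whose buckets lie in $I$. A set may have several types.

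The algorithm maintains a dictionary of sets, called *words*. Initially the words are $\emptyset$ and one arbitrary $K$-set. A *candidate* is a set $w\cup\{i\}$ of size at most $K$, where $w$ is a word and $i\notin w$. The *probe family* $\mathcal Q$ consists of all $K$-sets that are unions of at most $n$ words and at most $r$ single arms. Set

$$\delta=\frac\varepsilon A,\qquad P=1+KB^2\Big\lceil\frac{3KL}{\delta}\Big\rceil^{2r+1},\qquad Q=(P+1)^n(N+1)^r,$$

$$\eta=\frac{\varepsilon\delta}{Q},\qquad b=\frac1\eta\log\frac{2PQ}{\varepsilon},\qquad e_\tau=\delta\tau+b.$$

**Play.** Time is divided into phases, during which the dictionary is fixed. Let $F$ and $\widehat F$ be the sums of $f_t$ and $\widehat f_t$ over the elapsed periods of the current phase. With probability $\varepsilon$, the learner explores by playing a uniform element of $\mathcal Q$. Otherwise it draws from the distribution $q_t\propto\exp(\eta\widehat F)$ on $\mathcal Q$. The estimates are

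$$\widehat f_t(S)=\frac{|\mathcal Q|}{\varepsilon}\,Y_t\,\mathbf 1\{\text{period }t\text{ explores and }S_t=S\}.$$

**Test.** After $\tau$ periods of a phase, a word $w$ *matches* a candidate $x$ at type $(I,j)$ if both have this type and

$$|\widehat F(x\cup C)-\widehat F(w\cup C)|\le3e_\tau\tag{3}$$

for every set $C$ with buckets outside $I$ such that $x\cup C,\ w\cup C\in\mathcal Q$.

After each period, the learner tests whether every candidate has a match at each of its types. If not, it adds one unmatched candidate to the dictionary and starts a new phase. Failures in phase $P$ are ignored, so $|\mathcal Q|\le Q$ always.

**Assortment version.** Split $[0,1]$ into $\lceil K/\varepsilon\rceil$ price classes of equal width. Give each class its own $\lceil K^2/\varepsilon\rceil$ buckets, and let $B$ be the total number of buckets. Take $g(x)=x/(1+x)$ and $L=2$, and let $Y_t$ indicate a purchase. Let $\Pi$ be the cumulative expected revenue in the phase, and define $\widehat\Pi$ like $\widehat F$ from the realized revenue. A match must satisfy (3) for both $\widehat F$ and $\widehat\Pi$, and $q_t$ uses $\widehat\Pi$.

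Call the estimates *accurate* if $|\widehat F-F|\le e_\tau$ on $\mathcal Q$, and likewise for $\Pi$ in the assortment version. The following lemma is the main step. It is proved in Section 3.

**Lemma 1.** *Suppose that after $\tau$ periods of a phase the estimates are accurate and the test passes. Then every $K$-set $S^\star$ whose arms lie in distinct buckets satisfies*

$$F(S^\star)\le\max_{S\in\mathcal Q}F(S)+2\varepsilon\tau+Ae_\tau\tag{4}$$

*in each of the following cases:*

- *(a) $g$ is concave, $r<K$, $n=K$ and $A=15Kr^2(KrL/\varepsilon)^r$;*
- *(b) the hypotheses of Theorem 2 hold, $n=4r+3$ and $A=3(r+1)K^2L^2/(\kappa\varepsilon)$;*
- *(c) the assortment version is used, $2\le r\le K$, $n=4r+3$, $A=(K/\varepsilon)^{O(1)}$ is suitably chosen, and $\Pi$ replaces $F$ in (4).*

**Proposition 1.** *In each case of Lemma 1, the regret is at most $9\varepsilon T+4PAb$.*

*Proof.* **Accuracy.** Given the past and $v_t$, the estimate $\widehat f_t(S)$ has mean $f_t(S)$, lies in $[0,Q/\varepsilon]$, and has second moment at most $Q/\varepsilon$. Since $\eta Q/\varepsilon=\delta\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, the two processes

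$$\exp\big(\pm\eta(\widehat F(S)-F(S))-\eta\delta\tau\big)$$

are supermartingales within a phase. By Ville's inequality, each exceeds $e^{\eta b}$ at some time with probability at most $\varepsilon/(2PQ)$. The same holds for revenue. Fix the comparator $S^\star$. Two of its arms share a bucket with probability at most $\varepsilon$. Hence, with probability at least $1-3\varepsilon$, the estimates are always accurate and $S^\star$ has distinct buckets. We work on this event.

**Number of phases.** For sets of equal size, put $\rho(x,w)=L\max_{t\le T}|v_t(x)-v_t(w)|$. In the assortment version, put

$$\rho(x,w)=\max_{t\le T}\big(|v_t(x)-v_t(w)|+|z_t(x)-z_t(w)|\big).$$

Replacing $x$ by $w$ changes each mean reward by at most $\rho(x,w)$. For revenue, this follows from

$$\Big|\frac z{1+v}-\frac{z'}{1+v'}\Big|\le|z-z'|+|v-v'|\qquad(0\le z\le v,\ v'\ge0).\tag{5}$$

So a word of the right type matches $x$ whenever $\rho(x,w)\le\delta$. The candidates selected at successive failures of a given type are therefore pairwise more than $\delta$ apart.

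By (2), $\rho$ embeds the sets of a given size into a normed space of dimension at most $2r+1$, with diameter at most $KL$. The volume bound allows at most $(3KL/\delta)^{2r+1}$ failures per type. There are at most $KB^2$ types, so the test never fails in phase $P$.

**Regret.** In the assortment version, read revenue for reward in this step. Consider a phase of total length $\tau$. We have $\log\langle q_t,e^{\eta\widehat f_t}\rangle\le\eta(1+\delta)\langle q_t,\widehat f_t\rangle$. Summing over the phase gives

$$\max_{\mathcal Q}\widehat F\le b+(1+\delta)\sum_t\langle q_t,\widehat f_t\rangle.$$

If $\tau>1$, the test passed after $\tau-1$ periods. Apply (4) at that time, and bound the reward of the last period by $1\le b$. Since $\widehat F$ is non-decreasing in time and $(A+1)e_\tau\le2\varepsilon\tau+2Ab$, we obtain

$$\sum_tf_t(S^\star)\le(1+\delta)\sum_t\langle q_t,\widehat f_t\rangle+4\varepsilon\tau+4Ab.$$

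This is trivially true for $\tau=1$ as well. Sum over the phases and take expectations, adding $3\varepsilon T$ for the excluded event. The claim follows from $\delta\le\varepsilon$ and

$$\mathbb E\langle q_t,\widehat f_t\rangle=\mathbb E\langle q_t,f_t\rangle\le\min\{1,\ \mathbb Ef_t(S_t)+\varepsilon\}.\qquad\square$$

*Proof of the upper bounds in Theorems 1 and 2 and Corollary 2.* Propositions 1 and 2 of CHW give regret $O(\sqrt{N^KT})$ for every link, and $O_{g,K}(\sqrt{N^dT\log N})$ when $\deg g=d<K$. Together with the trivial bound $T$, they prove the upper bound in Theorem 1 unless $d=r<K$. That remaining case is case (a).

Let $\Lambda$ equal $KL$, $KL/\kappa$ and $K$ in cases (a), (b) and (c), respectively. In case (a) we have $P\le(\Lambda/\varepsilon)^{O(r^2)}$ and $n=K$. In cases (b) and (c) we have $P\le(\Lambda/\varepsilon)^{O(r)}$ and $n=O(r)$. Consequently,

$$4PAb\le N^r\log N\,(\Lambda/\varepsilon)^{\gamma},$$

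where $\gamma=O(r^2K)$ in case (a) and $\gamma=O(r^2)$ otherwise.

Rescaling $\varepsilon$ gives the regret bound of Corollary 2(1). In that case, running the test by enumeration takes $N^{r+1}(K/\varepsilon)^{O(r^2)}$ operations per period.

For the theorems, take $\varepsilon=\Lambda(N^r\log N/T)^{1/(\gamma+1)}$. The regret is then at most $10\varepsilon T$, a bound that is trivial if $\varepsilon>1/2$. $\square$

### 2.2 Lower bounds

We begin with the standard testing argument (Auer et al., 2002).

**Lemma 2.** *Let $f_0$ be a $[0,1]$-valued function on $K$-sets with maximum $\mu\in(0,1)$. Let $\mathcal H_1,\dots,\mathcal H_M$ be non-empty families of maximizers. Assume that each set belongs to at most $D$ of them, and that $M\ge4D$. Suppose that for all $j$ and all $0<\Delta\le\Delta_0$, some i.i.d. adversary of latent dimension at most $r$ has mean reward $f_0+\Delta\mathbf 1_{\mathcal H_j}$. Then*

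$$\mathfrak R_r\ge\frac T2\min\bigg\{\Delta_0,\ \frac{1-\mu}2,\ \frac14\sqrt{\frac{\mu(1-\mu)M}{DT}}\bigg\}.$$

*Proof.* Let $\Delta$ be the displayed minimum, and let $T_j$ count the plays in $\mathcal H_j$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the history under the means $f_0$ and $f_0+\Delta\mathbf 1_{\mathcal H_j}$. Some $j$ has $\mathbb E_0T_j\le DT/M\le T/4$. For this $j$,

$$D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_j)\le\mathbb E_0T_j\cdot\frac{2\Delta^2}{\mu(1-\mu)}\le\frac18.$$

Pinsker's inequality gives $\mathbb E_jT_j\le T/2$. Each play outside $\mathcal H_j$ loses at least $\Delta$. $\square$

For $1\le d\le K$, a *gadget* is a law of $(c,X_1,\dots,X_d)\in[0,1]^{d+1}$ that is invariant under permutations of the $X_i$. Put

$$\Phi(j)=\mathbb E\,g\big((K-j)c+X_1+\dots+X_j\big).$$

The gadget is *hiding* if $\Phi(0)=\dots=\Phi(d-1)<\Phi(d)$. Part (a) below is a version of Lemma 2 of CHW without smoothness. Like theirs, its proof uses a separating hyperplane.

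**Lemma 3.**

- *(a) If $\deg g\ge d$, a hiding gadget exists.*
- *(b) Suppose there is no even $m\in[2,d+1]$ for which $g^{(m)}$ has constant sign on $(0,K)$. Then a hiding gadget exists with $X_1=\dots=X_d$.*
- *(c) For $g(x)=x/(1+x)$, a hiding gadget exists with $c=1/2$ and at most $d^2$ atoms.*

*Proof.* Over the gadgets allowed in (a), or those allowed in (b), the vectors $(\Phi(j)-\Phi(0))_{j=1}^d$ form a convex set containing $0$. It suffices to show that $0$ is an interior point. If it is not, some non-zero $\lambda\in\mathbb R^d$ satisfies

$$\sum_{j=1}^d\lambda_j(\Phi(j)-\Phi(0))\ge0\tag{6}$$

for all allowed gadgets. Let $m\ge1$ be the least integer with $\nu:=\sum_j\lambda_jj^m\ne0$. By the Vandermonde determinant, $m\le d$.

Fix a mollification $G=g*\varphi$ and a point $y\in(s,K-s)$. Let $Kc=y-U$, where $U$ has density $\varphi$. For small $u$ and $u'$, let $X_i=c+u+u'\mathbf 1\{i=i_0\}$, where $i_0$ is uniform on $[d]$ and independent of $U$. Then

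$$\Phi(j)=G(y+ju)+\frac jd\big[G(y+ju+u')-G(y+ju)\big].$$

(a) For fixed $u'$ and $u\downarrow0$, the left side of (6) equals

$$\frac{\nu\,u^{m-1}}{d\,(m-1)!}\big[G^{(m-1)}(y+u')-G^{(m-1)}(y)\big]+O(u^m).$$

Thus $y$ is a local minimum of $\nu G^{(m-1)}$, so $G^{(m)}(y)=0$. As $G$ and $y$ were arbitrary, $\deg g<m\le d$, a contradiction.

(b) Take $u'=0$. The left side of (6) equals $\nu u^mG^{(m)}(y)/m!+O(|u|^{m+1})$. If $m$ is even, this gives $\nu g^{(m)}\ge0$. If $m$ is odd, using both signs of $u$ gives $g^{(m)}=0$, and hence $g^{(m+1)}=0$. Both conclusions contradict the hypothesis.

(c) Use $G=g$, $U=0$ and $y=K/2$. No derivative of $g$ vanishes at $y$, so the calculation in (a) excludes (6) for every $\lambda\ne0$. The vectors of these $d$-atom gadgets therefore generate $\mathbb R^d$ as a convex cone. By Carathéodory's theorem, $(0,\dots,0,1)$ is a non-negative combination of $d$ of them. Normalizing the coefficients gives the required mixture. $\square$

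*Proof of the lower bound in Theorem 1.* Take a hiding gadget from Lemma 3(a). Mix it with a constant gadget for which $0<g(Kc)<1$, so that $\mu=\Phi(0)\in(0,1)$. Put $\Delta_0=\Phi(d)-\Phi(0)$.

Fix a $d$-set $H$. In each period, draw a fresh sample from the gadget and give every arm the value $c$. With probability $\Delta/\Delta_0$, replace the values on $H$ by $X_1,\dots,X_d$. The mean reward is $\mu+\Delta\mathbf 1\{H\subseteq S\}$.

The latent dimension is at most $d\le r$: give the arms of $H$ the standard basis vectors as features, and give all other arms the feature $0$. Now apply Lemma 2 with $M=\binom Nd$ and $D=\binom Kd$, noting that $M/D\ge(N/K)^d\ge4$. $\square$

*Proof of Corollary 2(2).* Use the same construction with $d=r$ and the gadget of Lemma 3(c). No preliminary mixing is needed, so there are at most $r^2+1$ distinct vectors.

We handle choice feedback as in Lemma 3 of CHW. If $H\not\subseteq S$, the no-purchase probability is $1/(1+K/2)$. Each arm of $S\setminus H$ is bought with half that probability, and by symmetry the arms of $S\cap H$ share the remainder equally. The choice law is therefore the law $P_0$ of the constant vector $1/2$.

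If $H\subseteq S$, the choice law is $(1-\Delta/\Delta_0)P_0+(\Delta/\Delta_0)P_1$ for some law $P_1$. Every atom of $P_0$ is at least $1/(K+2)$, so the divergence per play is $O_K(\Delta^2)$ for $\Delta\le\Delta_0/2$. The proof of Lemma 2 applies with different constants. $\square$

*Proof of Theorem 3.* A gadget from Lemma 3(b) gives the construction above in latent dimension $1$, with features $a_i=\mathbf 1\{i\in H\}$. It remains to check the hypothesis of that lemma.

Suppose it fails for arbitrarily large $K$. Then for some $m\ge2$, $g^{(m)}$ has constant sign on $(0,\infty)$. Let $G$ be a mollification. Then $G$ and all its derivatives are bounded. If $k\ge2$ and $G^{(k)}$ has constant sign, then $G^{(k-1)}$ is monotone. It tends to $0$ because $G^{(k-2)}$ is bounded, so it also has constant sign.

Descending to $k=2$, we find that $G'$ is monotone and tends to $0$. Since $G'\ge0$, the function $G$ is concave. Letting the mollifier shrink shows that $g$ is concave, a contradiction.

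For the logistic link, each derivative of even order $m\ge2$ is analytic, not identically zero, and odd about $x_0$. It therefore changes sign in $(0,K)$, and we may take $d=K$. $\square$

*Proof of Theorem 4.* We use Behrend's (1946) device of finding a popular sphere by pigeonhole, and the ridge-function argument of Leshno et al. (1993).

**A sphere with no subset sums inside.** Let $m=\lceil K/2\rceil$, and let $q$ be the largest integer with $K(K^mq+1)^r\le N$. Label arms by the pairs $(k,y)\in[K]\times\{0,\dots,K^mq\}^r$. Any remaining arms are dummies.

Consider vector polynomials $\pi:\mathbb R\to\mathbb R^r$ of degree less than $m$, with all coefficients in $\{0,\dots,q-1\}$. There are $q^{rm}$ of them, and their values $\pi(q)$ are distinct. Each $\|\pi(q)\|^2$ is an integer in $[0,rq^{2m})$. Hence some value $R$ is shared by

$$M\ge q^{(r-2)m}/r=\Omega_{K,r}\big(N^{(1-2/r)K/2}\big)$$

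of them.

Let $\ell_1,\dots,\ell_K$ be the Lagrange coefficients such that $h(q)=\sum_k\ell_kh(k)$ for every polynomial $h$ of degree less than $K$. Call a $K$-set *valid* if:

- it contains exactly one arm $(k,y_k)$ for each $k$;
- $y_k=\pi(k)$ for all $k$, for some real vector polynomial $\pi$ of degree less than $m$;
- $\sum_k\ell_k\|y_k\|^2=R$.

The polynomial $\|\pi\|^2$ has degree less than $K$. So a valid set has $\sum_k\ell_ky_k=\pi(q)$ and $\|\pi(q)\|^2=R$. Each of our $M$ polynomials gives a valid set.

Validity is a system of linear equations in the indicator vector of $S$, which can be made homogeneous using $|S|=K$. A generic combination of these equations gives $\psi\in\mathbb R^N$ such that a $K$-set $S$ is valid exactly when $\sum_{i\in S}\psi_i=0$. For $i=(k,y)$, define

$$a_i=\ell_ky+\Gamma\psi_i\,(1,0,\dots,0),$$

omitting the first term for dummies. Write $a(S)=\sum_{i\in S}a_i$. For large $\Gamma$, every invalid set has $\|a(S)\|^2>R$. Thus the finite set $\mathcal X=\{a(S):|S|=K\}$ has at least $M$ points of minimum norm. Rescale so that all $\|a_i\|\le1$.

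**The reference law.** Draw $(c,\theta)$ uniformly from $\{\|\theta\|<\min(c,1-c)\}$, and put $v_i=c+\langle\theta,a_i\rangle\in[0,1]$. Let $g_x=g(Kc+\langle\theta,x\rangle)$.

On the ball $\|x\|\le K$, the function $x\mapsto\mathbb Eg_x$ is concave and radial, hence non-increasing in $\|x\|$. All $M$ points are therefore optimal in $\mathcal X$. The function is also continuous with values in $(0,1)$, so the optimal value $\mu$ is bounded away from $0$ and $1$ independently of $N$.

**Raising one point.** The functions $1$ and $(g_x)_{x\in\mathcal X}$ are linearly independent. Indeed, suppose $\beta_*+\sum_x\beta_xg_x\equiv0$. Setting $\theta=0$ gives $\beta_*=\sum_x\beta_x=0$. Mollifying in $c$ and differentiating $j\ge1$ times at $\theta=0$ in a direction $\omega$ gives

$$G^{(j)}(Kc)\sum_x\beta_x\langle\omega,x\rangle^j=0.$$

Since $\deg g=\infty$, the sum vanishes for every $j$. Choose $\omega$ so that the numbers $\langle\omega,x\rangle$ are distinct. The Vandermonde determinant then gives $\beta_x=0$ for all $x$.

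The dual basis therefore provides bounded functions $\phi_x(c,\theta)$ with $\mathbb E\phi_x=0$ and $\mathbb E\phi_xg_{x'}=\mathbf 1\{x=x'\}$. For $\Delta$ below some $\Delta_0>0$ that does not depend on $T$, each $1+\Delta\phi_x$ is a probability density relative to the reference law. It raises the mean reward by $\Delta$ on $\{S:a(S)=x\}$ and changes it nowhere else. Apply Lemma 2 with $D=1$ and let $T\to\infty$. $\square$

## 3 Proof of Lemma 1

In this section, sums over $t$ run over the $\tau$ elapsed periods of the phase, and $e=e_\tau$. By accuracy, whenever $w$ matches $x$ and $C$ is as in (3),

$$|F(x\cup C)-F(w\cup C)|\le5e.\tag{7}$$

### 3.1 Concave links

**Lemma 4.** *Let $1\le r<K$, and let $V\subseteq\mathbb R^K$ be a subspace of dimension $r$. Let $h$ be a function on subsets of $[K]$. Suppose that for each $J$ there is $\xi\in V$ with $\|\xi\|_\infty\le H$ and*

$$h(J')\le h(J)+\langle\xi,\mathbf 1_{J'}-\mathbf 1_J\rangle\quad\text{for all }J'.\tag{8}$$

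*If $|h(J)-h(\emptyset)|\le\omega$ whenever $|J|\le r$, then for every $\sigma\in(0,1)$,*

$$h([K])\le h(\emptyset)+Kr\sigma H+3Kr\sigma^{-r}\omega.$$

*Proof.* Take a $K\times r$ matrix whose columns span $V$, and choose a set $\mathcal B$ of $r$ rows with the largest absolute determinant (a barycentric spanner; Awerbuch and Kleinberg, 2004). By Cramer's rule, every other row is a combination of these rows with coefficients in $[-1,1]$. Averaging gives $\beta\in[-1,1]^{\mathcal B}$ such that

$$\frac1{K-r}\sum_{k\notin\mathcal B}\xi_k=\sum_{i\in\mathcal B}\beta_i\xi_i\qquad\text{for all }\xi\in V.\tag{9}$$

One of the $r+1$ intervals $(\sigma^{j+1},\sigma^j]$, $0\le j\le r$, contains none of the numbers $|\beta_i|$. Write it as $(\sigma s,s]$, so that $\sigma^r\le s\le1$. Put

$$\mathcal B^-=\{i\in\mathcal B:\beta_i<-s\},\qquad J=\mathcal B\setminus\mathcal B^-,\qquad E=2\omega+\sigma sH.$$

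Let $\xi$ satisfy (8) at $J$. For $i\in J$, comparing $J$ with $J\setminus\{i\}$ gives $\xi_i\le2\omega$. Since $\beta_i\ge-\sigma s$, we get $\beta_i\xi_i\le E$.

Suppose $\mathcal B^-\ne\emptyset$. Then $|J|<r$, so comparing $J$ with $J\cup\{k\}$ gives $\xi_k\ge-2\omega$ for every $k\notin J$. Hence $\beta_i\xi_i\le E$ holds on $\mathcal B^-$ too, and both sides of (9) are at least $-E$. Every term $\beta_i\xi_i$ is then at least $-rE$. It follows that $\xi_i\le rE/s$ for $i\in\mathcal B^-$.

Whether or not $\mathcal B^-$ is empty, (8) and (9) now give

$$h([K])-h(J)\le\sum_{i\in\mathcal B^-}\xi_i+\sum_{k\notin\mathcal B}\xi_k\le\frac{r^2E}{s}+(K-r)rE\le\frac{KrE}{s}.$$

Finally, $h(J)\le h(\emptyset)+\omega$ and $E/s\le2\omega\sigma^{-r}+\sigma H$. $\square$

*Proof of Lemma 1(a).* Write $S^\star=\{i_1,\dots,i_K\}$. Each $\{i_k\}$ is a candidate, so it has a match $\{i_k'\}$ at the type given by its own bucket. Let $S^J$ consist of $i_k$ for $k\in J$ and $i_k'$ for $k\notin J$, and put $h(J)=F(S^J)$.

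For $|J|\le r$ we have $S^J\in\mathcal Q$. Applying (7) one coordinate at a time gives $|h(J)-h(\emptyset)|\le5re$.

By (2), the vectors $u_t=(v_{ti_k}-v_{ti_k'})_{k\le K}\in[-1,1]^K$ lie in a common subspace $V$ of dimension $r$. Let $g'$ be a supergradient of $g$ bounded by $L$. By concavity, $\xi=\sum_tg'(v_t(S^J))\,u_t$ satisfies (8) with $H=L\tau$. Lemma 4 with $\omega=5re$ and $\sigma=\varepsilon/(KrL)$ gives (4). $\square$

### 3.2 Strongly concave or convex links

For sets of equal size, put

$$\operatorname{dist}(x,w)=\Big(\sum_t(v_t(x)-v_t(w))^2\Big)^{1/2},\qquad\zeta=\sqrt{10(r+1)e/\kappa}.$$

Fix a $K$-set $S$ with distinct buckets, and order its arms by bucket. A *run* is a non-empty set of consecutive arms of $S$. By the type of a run we mean its size together with the smallest interval containing its buckets. A *rule* for a run is a pair $(x,w)$ consisting of a candidate and a match at that type. The rule is *large* if $\operatorname{dist}(x,w)>\zeta$, and *small* otherwise.

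There is a word of the type of every run. This follows by induction on the length: append the last arm to a word for the shorter run, or to $\emptyset$, and take a match.

**Lemma 5.** *Under the hypotheses of Lemma 1(b) or 1(c), there are no $r+1$ disjoint runs that each have a large rule.*

*Proof.* Assume that $g$ is strongly concave. The convex case follows by negating $g$ and $F$. Suppose $(x_l,w_l)$, $l\in[r+1]$, are large rules for disjoint runs. The rest of $S$ splits into at most $r+2$ runs. Let $C$ be a union of words of their types, one for each run, and define

$$S^J=C\cup\bigcup_{l\in J}x_l\cup\bigcup_{l\notin J}w_l,\qquad J\subseteq[r+1].$$

If $J\ne[r+1]$, then $S^J$ is a union of at most $2r+3$ words and $r$ arms, so $S^J\in\mathcal Q$.

By (2), the $r+1$ vectors $u_l=(v_t(x_l)-v_t(w_l))_t$ are linearly dependent. Choose $\beta$ with $\sum_l\beta_lu_l=0$ and $\max_l|\beta_l|=1$. After negating $\beta$ if necessary, the set $J=\{l:\beta_l>0\}$ has size at most $\lfloor(r+1)/2\rfloor\le r-1$. Here we use $r\ge2$. So $J$ and all its neighbors $J\triangle\{l\}$ are proper subsets of $[r+1]$.

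Let $\xi_l=\sum_tg'(v_t(S^J))\,u_{lt}$, so that $\sum_l\beta_l\xi_l=0$. Strong concavity and (7) give

$$-5e\le F(S^{J\triangle\{l\}})-F(S^J)\le\mp\xi_l-\frac\kappa2\|u_l\|^2,$$

with the minus sign exactly when $l\in J$. Multiply by $|\beta_l|$ and sum over $l$. The linear terms cancel, leaving

$$\sum_l|\beta_l|\,\|u_l\|^2\le\zeta^2.$$

A rule with $|\beta_l|=1$ is therefore small, a contradiction. $\square$

*Proof of Lemma 1(b).* Given a run $Z$, *scan* it from left to right, starting with the current word $w=\emptyset$. On reading arm $i$, form $x=w\cup\{i\}$. Take a match $w'$ at the type of the run read since the last restart.

- If $(x,w')$ is small, replace $x$ by $w'$, which becomes the current word.
- If it is large, *freeze* $x$ and restart with the current word $\emptyset$.

The frozen candidates belong to disjoint runs, so by Lemma 5 there are at most $r$ of them. Let $Z'$ be their union with the final word. Then $Z'$ has the type of $Z$, and it is a union of at most $r+1$ words and $r$ arms of $Z$. By the triangle inequality, $\operatorname{dist}(Z,Z')\le K\zeta$.

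Taking $Z=S=S^\star$ gives $Z'\in\mathcal Q$. By the Cauchy–Schwarz inequality,

$$F(S^\star)-F(Z')\le LK\zeta\sqrt\tau\le\varepsilon\tau+\frac{L^2K^2\zeta^2}{4\varepsilon}\le\varepsilon\tau+Ae.\qquad\square$$

### 3.3 Arbitrary prices

*Proof of Lemma 1(c).* The link $x/(1+x)$ is strongly concave on $[0,K]$ with $\kappa=2/(1+K)^3$. So Lemma 5 and the scan are available. In addition, (7) holds for $\Pi$.

First take a rule $(\{i\},\{i'\})$ for each singleton run $\{i\}$ of $S^\star$. At most $r$ of these rules are large. Apply all the small ones to obtain a set $S$. Then $S$ has the same buckets as $S^\star$, and all but at most $r$ of its arms are singleton words. Prices within a bucket differ by at most $\varepsilon/K$, so (5) gives

$$|\Pi(S^\star)-\Pi(S)|\le2K\zeta\sqrt\tau+\varepsilon\tau.$$

Now scan $S$, and consider a step that applies a small rule $(x,w')$. The rest of the current $K$-set is $C=X\cup Z$, where $X$ is the union of the frozen candidates and $Z$ consists of the unread arms. Let $Z'$ be the output of a separate scan of $Z$, with $Z'=\emptyset$ if $Z=\emptyset$. Put $C'=X\cup Z'$.

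The buckets of $C'$ lie outside the interval of the rule. Both $x\cup C'$ and $w'\cup C'$ are unions of at most $2r+2$ words and $2r+1$ arms of $S$. At most $r$ of those arms are not words, so both sets lie in $\mathcal Q$. Therefore

$$|\Pi(x\cup C')-\Pi(w'\cup C')|\le5e.$$

To transfer this bound to $C$, define

$$\Psi(C)=\sum_t\frac{z_t(x)-z_t(w')}{1+v_t(w'\cup C)}.$$

By (5), the difference $\Pi(x\cup C)-\Pi(w'\cup C)$ is within $\sum_t|v_t(x)-v_t(w')|\le\zeta\sqrt\tau$ of $\Psi(C)$. The same holds with $C'$ in place of $C$. Moreover,

$$|\Psi(C)-\Psi(C')|\le K\sum_t|v_t(Z)-v_t(Z')|\le K^2\zeta\sqrt\tau.$$

Each step of the scan thus changes $\Pi$ by at most $5e+(K^2+2)\zeta\sqrt\tau$. There are at most $K$ steps, and the output lies in $\mathcal Q$. Hence

$$\Pi(S^\star)\le\max_{\mathcal Q}\Pi+\varepsilon\tau+5Ke+K(K^2+4)\zeta\sqrt\tau.$$

The last term is at most $\varepsilon\tau+K^2(K^2+4)^2\zeta^2/(4\varepsilon)$. This gives (4) with $A=(K/\varepsilon)^{O(1)}$. $\square$

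## 4 Conclusion and future directions

For concave links, the exponent $K$ in the lower bound of CHW reflects the number of latent directions available to the adversary. For monotone non-concave links, one direction already forces an exponent that grows with $K$.

Two gaps remain. First, the optimal power of $T$ among bounds of the form $N^{O(r)}T^{1-\alpha}$ is unknown, and Theorem 4 does not cover $r\le2$. Second, our exponent is sharp in the latent dimension but not in the number of customer segments. For MNL with $\ell\ge2$ segments and $K\ge\ell$, Corollary 2 and its proof place the exponent between $\lfloor\sqrt{\ell-1}\rfloor$ and $\ell$.

## References

- Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*.
- Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*.
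- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Awerbuch, B., and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*.
- Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- Cesa-Bianchi, N., and Papini, M. (2026). $m$-set adversarial bandits with winner feedback. arXiv:2610.10128.
- Chen, X., Han, Y., and Wang, Y. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*. arXiv:2101.01301.
- Chierichetti, F., Kumar, R., and Tomkins, A. (2018). Learning a mixture of two multinomial logits. *ICML*.
- Cohen, A., and Mannor, S. (2017). Online learning with many experts. arXiv preprint.
- Désir, A., Goyal, V., and Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. *Operations Research*.
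- Foussoul, A., Goyal, V., and Gupta, V. (2023). MNL-bandit in non-stationary environments. arXiv:2303.02504.
- Hazan, E., Koren, T., Livni, R., and Mansour, Y. (2016). Online learning with low rank experts. *COLT*.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Quinn, C. J., and Aggarwal, V. (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- Streeter, M., and Golovin, D. (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
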